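# Estimating the best linear model under subgaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a linear model to $n$-dimensional data takes $\Omega(n)$ labels. How many does it take to find out how good the best fit is? We show that $O(\log n)$ nonadaptively chosen labels suffice for any fixed accuracy $\epsilon$, under *every* subgaussian distribution and for *every* Lipschitz loss with finitely many labels, convex or not. The result covers linear predictors of bounded norm, and Lipschitz networks that read a bounded number of such predictors.

The logarithm is necessary. For the ramp and sigmoid losses, and for the error of the best halfspace, some subgaussian distributions require $\Omega(\log n)$ queries, even adaptive ones. For linear predictors with a convex Lipschitz loss the dimension disappears: $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ queries suffice, and nonadaptive algorithms can require $2^{\Omega(\epsilon^{-2/3})}$.

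The upper bounds count labels only. They use either a description of the distribution or an unlabeled pool of size exponential in $n$, and they are not computationally efficient.

## 1 Introduction

Before paying for the labels needed to train a model, one would like to know whether the model can fit the data. Bogdanov and Taschin [4] showed that this can be much cheaper than training. On the uniform Boolean cube, the squared loss of the best linear predictor can be estimated from $\tilde O(1/\epsilon^2)$ chosen queries, whatever the dimension. They put forward the cube as a first step towards more general distributions.

Their argument uses two special features of the problem. The cube has an orthogonal decomposition that is diagonalized by noise, and the optimal squared loss is a quadratic form in the labels. Neither feature survives when the coordinates are dependent or the loss is not quadratic.

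We show that neither is needed for estimation to be easier than learning. Light tails are enough. Call a random vector $X\in\mathbb R^n$ *$K$-subgaussian* if $\mathbf E\exp(\langle w,X\rangle^2/K^2)\le 2$ for every unit vector $w$. For constant $K$ this class contains the cube and the Gaussian. It also contains every mixture of centered Gaussians with bounded covariances, and the pair $(x,T(x))$ for uniform $x$ and an arbitrary permutation $T$ of the cube. Its members need not have any independence, symmetry, or isoperimetry.

Let $Y$ be a label in a set $\mathcal Y$ and let $\ell\colon\mathbb R^k\times\mathcal Y\to\mathbb R$ be a loss. We wish to estimate

$$\mathrm{OPT}=\min_{W\in\mathbb R^{k\times n},\ |W|\le1}\mathrm{risk}(W),\qquad \mathrm{risk}(W)=\mathbf E\,\ell(WX,Y), \tag{1}$$

where $|W|$ is the Frobenius norm. Linear predictors are the case $k=1$. Other norm bounds and subgaussian constants can be absorbed into $\ell$.

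Our upper bounds hold in the *pool model* of active testing [2, 3]. The distribution of $(X,Y)$ is unknown. The algorithm sees the features of independent examples and pays only for the labels it requests. Our lower bounds hold in the *chosen query model* of [4], where the law of $X$ is known, $Y=f(X)$, and $f$ may be evaluated anywhere. An algorithm in the second model can generate its own pool, so every result applies to both.

### Our results

Table 1 lists the results. The main one is Theorem 3.1: for fixed $\ell$ and $\epsilon$, the value (1) can be estimated from $O(\log n)$ labels under every 1-subgaussian distribution. Theorem 3.9 shows that this is tight.

By comparison, learning takes $\Omega(n)$ labels already for Gaussian features, labels $\operatorname{sign}\langle w,x\rangle$, and loss $-yz$. The learner must identify one of $2^{\Omega(n)}$ separated directions from one-bit answers.

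| loss | upper bound | lower bound |
|---|---|---|
| Lipschitz | $O_{\ell,\epsilon}(\log n)$ (Theorem 3.1) | $\Omega(\log n)$ for $-y\psi(z)$, $\psi$ not affine (Theorem 3.9) |
| halfspace error, thin slabs having small mass | $O(\log n)$ (Corollary 3.2) | $\Omega(\log n)$ (Theorem 3.9) |
| convex and Lipschitz, $k=1$ | $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ (Theorem 4.1) | $2^{\Omega(\epsilon^{-2/3})}$ nonadaptive, for one such loss (Theorem 4.2) |

Table 1: Worst-case query complexity over 1-subgaussian distributions. In the first two rows $\epsilon$ is a small constant. All upper bounds are nonadaptive.

The closest earlier result for nonconvex losses is due to De, Mossel, and Neeman [7]. Under the standard Gaussian measure, they estimate the distance to classes of smooth functions of $k$ linear features with a number of queries independent of $n$. Intolerant testing of halfspaces on the cube and in Gaussian space goes back to [16]. Theorem 3.1 replaces the Gaussian by an arbitrary subgaussian distribution. Theorem 3.9 shows that the dimension-free bound of [7] already fails for mixtures of well-conditioned centered Gaussians.

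The results we know of for broad classes of distributions use a number of labels that is a power of $n$. Kong and Valiant [12] estimate the optimal squared loss from $O(\sqrt n)$ random examples, for isotropic features with bounded fourth moments. Chen, Ferreira Pinto, Harms, and Servedio [6] give a distribution-robust halfspace tester with about $n^{2/3}$ queries. Our bounds are much smaller in $n$. Their dependence on $\epsilon$ is far worse, and they need much more information about the unlabeled distribution.

### Techniques

**A Gaussian above the data** By van Handel's strengthening [19] of Talagrand's comparison theorem, a suitably scaled centered subgaussian $X$ can be coupled with a standard Gaussian $G$ so that $\mathbf E[G\mid X]=X$. This lets us run the correlated-pair estimator of [4] on $G$. Pisier [17] used a similar transfer of the linear projection to study Sidon systems, and [9] gives a different algorithmic use of the comparison theorem. The transfer controls only first moments. That is enough for gradient descent, and so for convex losses.

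**Higher moments** Hua, Song, and Tudose [11] showed that the coupling can be chosen so that the noise $G-X$ is strongly log-concave given $X$. We use this to remove the noise from all moments. Each power $\langle w,X\rangle^j$ becomes a combination of Hermite polynomials in $G$, with coefficients that depend on the cumulants of the noise. These cumulants have bounded operator norms. It follows that, up to small error, they see only $n^{O(1)}$ types of vectors $w$. This is the source of the logarithm.

**Replacing the optimum** We cannot locate an optimal $w$. We split it as $u+v$, where $u$ can be evaluated with a constant number of queries and $v$ is nearly orthogonal to everything that could help to find it. Among the building blocks of $u$ are gradients at random points, as in [7]. We then show that $v$ can be swapped for a vector $v'$ from a list of polynomial size that is fixed in advance. The vector $u+v'$ may be far from $w$, but its predictions have nearly the same joint moments with the label. All candidates can be evaluated from the same queries, so $O(\log n)$ repetitions suffice to select the best.

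### Extensions and future work

The constant in Theorem 3.1 grows very quickly with $1/\epsilon$, and we do not compute it. Theorem 4.2 rules out polynomial dependence for nonadaptive algorithms only. We do not know whether adaptive algorithms can achieve it, even for convex losses. It would also be interesting to know for which succinctly described distributions the coupling can be sampled in polynomial time.

### Organization

Section 2 sets up the coupling. Section 3 treats arbitrary Lipschitz losses and Section 4 treats convex ones. Each of the last two ends with its lower bound.

## 2 Gaussian couplings of subgaussian vectors

We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|\cdot\|$ for the operator norm. The vectors $G,\xi,\xi',\zeta$ are standard Gaussian. The *width* of a set $S$ is $\mathbf E\sup_{s\in S}\langle s,\xi\rangle$. We use four known results.

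**Fact 2.1** ([19, Theorem 1.1]). There is an absolute constant $0<c_0\le1/2$ such that every centered $c_0$-subgaussian $X$ satisfies $\mathbf E\varphi(2X)\le\mathbf E\varphi(G)$ for all convex $\varphi\colon\mathbb R^n\to\mathbb R$.

**Fact 2.2** (Brascamp–Lieb [5]). If $Z$ has density proportional to $e^{-|z|^2/2-V(z)}$ with $V$ smooth and convex, then $\mathbf{Var}\,p(Z)\le\mathbf E|\nabla p(Z)|^2$ for every polynomial $p$.

**Fact 2.3** ([18, Theorem 4.1.1]). If $B_i$ are $d_1\times d_2$ matrices with $\|\sum B_iB_i^\top\|\le s^2$ and $\|\sum B_i^\top B_i\|\le s^2$, then $\mathbf E\|\sum\xi_iB_i\|\le s\sqrt{2\log(d_1+d_2)}$.

**Fact 2.4** (Sudakov; see [13]). A set of width $s$ contains a $\delta$-net of size $\exp O(s^2/\delta^2)$.

We first pass to the empirical distribution of the pool.

**Claim 2.5.** *Let $X$ be 1-subgaussian, let $\ell(\cdot,y)$ be 1-Lipschitz with $|\ell(0,y)|\le1$, and let $0<\epsilon<1$. With probability 0.99, the empirical distribution of $N=(C/\epsilon)^{kn+2}$ examples is 3-subgaussian and has optimum within $\epsilon$ of $\mathrm{OPT}$. Here $C$ is an absolute constant.*

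*Proof.* Take a $1/2$-net $S$ of the unit sphere with at most $5^n$ points. For $v\in S$, the variable $\exp(\langle v,X\rangle^2/2)$ has second moment at most 2. By Chebyshev's inequality its empirical mean exceeds 2 with probability $O(1/N)$. The unit ball lies in twice the convex hull of $S$. By a union bound and convexity, the empirical distribution is $\sqrt8$-subgaussian.

Under a $K$-subgaussian law, the risk is $K$-Lipschitz in $W$. It therefore suffices to approximate it within $\epsilon/2$ on an $\epsilon/8$-net of size $(24/\epsilon)^{kn}$. Chebyshev's inequality and a union bound give this too. □

An *instance* consists of a finite probability space $(\Omega,\mu)$ of full support, a known map $X\colon\Omega\to\mathbb R^n$, and an unknown labeling $f\colon\Omega\to\mathcal Y$. It is *normalized* if $X$ is centered and $c_0$-subgaussian. The next lemma is due to Hua, Song, and Tudose [11, Proposition 3.3]. We include a proof of the form we need.

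**Lemma 2.6.** *In a normalized instance, $\omega\sim\mu$ can be coupled with $G$ so that $\mathbf E[G\mid\omega]=X(\omega)$ and the law of $G$ given $\omega$ satisfies the hypothesis of Fact 2.2.*

*Proof.* For a family $A$ of affine functions $A_\omega(g)=\alpha_\omega+\langle\beta_\omega,g\rangle$, let

$$\Phi(A)=\mathbf E_G\log\mathbf E_\omega e^{A_\omega(G)}-\mathbf E_\omega A_\omega(X(\omega)).$$

Since $X$ and $G$ are centered, adding a common affine function does not change $\Phi$. We may therefore restrict to families with $\mathbf E_\omega A_\omega=0$. Put $\varphi=\max_\omega A_\omega\ge0$. By Fact 2.1,

$$\mathbf E A_\omega(X(\omega))=\tfrac12\mathbf E A_\omega(2X(\omega))\le\tfrac12\mathbf E\varphi(G).$$

Hence $\Phi(A)\ge\frac12\mathbf E\varphi(G)+\log\min_\omega\mu(\omega)$. As a function of $A$, the quantity $\mathbf E\varphi(G)$ is continuous, positively homogeneous, and positive for $A\ne0$. So $\Phi$ attains its minimum.

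At a minimizer set

$$\Pr[\omega\mid G=g]=\mu(\omega)e^{A_\omega(g)}\big/\,\mathbf E_{\omega'}e^{A_{\omega'}(g)}.$$

Stationarity in $\alpha_\omega$ says that $\omega$ has law $\mu$. Stationarity in $\beta_\omega$ says that $\mathbf E[G\mid\omega]=X(\omega)$. The logarithm of $\Pr[\omega\mid G=g]$ is smooth and concave in $g$, which gives the last assertion. □

The coupling does not depend on $f$, so sampling from it in either direction costs no queries.

Our algorithms handle vectors $u$ that depend on $f$ and are never written down. A *sketch of $u$ with error $\eta$* is a randomized procedure $\hat u$, which may query $f$, such that $\mathbf E(\hat u(\xi)-\langle u,\xi\rangle)^2\le\eta^2$. A known vector has an exact sketch that makes no queries. Sketches can be combined linearly, with errors bounded by the triangle inequality.

**Claim 2.7.** *Let $0<\eta\le1$.*

1. *Suppose that a call on input $g$ returns a random value in $[-1,1]$ with mean $h(g)$. Then $\mathbf E[h(G)G]$ has norm at most 1, and it has a sketch with error $\eta$ that makes $O(\eta^{-3})$ calls.*
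2. *If $B$ is a known matrix with $\|B\|\le1$, two calls to a sketch of $u$ give a sketch of $Bu$ with the same error.*
3. *In a normalized instance, given $\omega\sim\mu$, one can estimate $\langle u,X(\omega)\rangle$ with root-mean-square error $\eta+|u|/\sqrt s$ from $s$ calls to a sketch of $u$ with error $\eta$.*

*In each case, the inputs to the calls are chosen without reference to $h$, $u$, or any answer.*

*Proof.* Part 1 is the Gaussian form of the estimator with noise rates $\pm\rho$ from [4]. Let $h=\sum h^{=i}$ be the Hermite expansion. Then $h^{=1}(\xi)=\langle\mathbf E[h(G)G],\xi\rangle$, and the norm bound is Bessel's inequality. Pick a random sign $\sigma$, make a call at $\sigma\rho\xi+\sqrt{1-\rho^2}\,\xi'$, and multiply the answer by $\sigma/\rho$. Given $\xi$, the result has mean $\sum_{i\text{ odd}}\rho^{i-1}h^{=i}(\xi)$ and variance at most $\rho^{-2}$. The average of $s$ repetitions has mean-square error at most $\rho^4+1/(s\rho^2)$. Take $\rho^2=\eta/2$ and $s=\lceil4/\eta^3\rceil$.

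For part 2, average the sketch at the two points $B^\top\xi\pm(I-B^\top B)^{1/2}\xi'$. Each of them is standard Gaussian.

For part 3, average the sketch at $s$ independent draws of $G$ given $\omega$. Each draw is marginally standard Gaussian. Given $\omega$, the variable $\langle u,G\rangle$ has mean $\langle u,X(\omega)\rangle$ and, by Fact 2.2, variance at most $|u|^2$. □

## 3 Estimation under arbitrary losses

**Theorem 3.1.** *Let $\mathcal Y$ be finite, let $\ell\colon\mathbb R^k\times\mathcal Y\to\mathbb R$ be Lipschitz in its first argument, and let $\epsilon>0$. There is a constant $C=C(\ell,\epsilon)$ and, for every $n\ge2$, an algorithm that makes $C\log n$ nonadaptive label queries in a pool of at most $2^{Cn}$ examples. For every distribution of $(X,Y)$ with $X$ 1-subgaussian, its output is within $\epsilon$ of $\mathrm{OPT}$ with probability at least $2/3$.*

Since $WX$ is subgaussian, a continuous loss of polynomial growth, such as the squared loss, can be replaced by a Lipschitz one while changing every risk by at most $\epsilon$. The theorem therefore applies to these losses as well.

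**Corollary 3.2.** *Let $X$ be 1-subgaussian and $Y\in\{\pm1\}$.*

1. *For every family $\Psi$ of uniformly Lipschitz functions $\mathbb R^k\to[-1,1]$, the infimum of $\mathbf E(\psi(WX)-Y)^2$ over $\psi\in\Psi$ and $|W|\le1$ can be estimated within $\epsilon$ from $O_{\Psi,\epsilon}(\log n)$ labels.*
2. *Suppose $\Pr[|\langle w,X\rangle-t|\le\tau]\le\epsilon$ for all unit $w$ and real $t$. Then the error of the best halfspace can be estimated within $2\epsilon$ from $O_{\tau,\epsilon}(\log n)$ labels.*

The theorem follows from a statement about the *labeled moments*

$$M_{y,j}(w)=\mathbf E\big[\mathbb 1(f(\omega)=y)\,\langle w,X(\omega)\rangle^j\big].$$

**Proposition 3.3.** *For every finite $\mathcal Y$, $d\ge3$, and $\eta>0$ there is a constant $C$ with the following property. In every normalized instance with $n\ge2$ one can sample, without queries, a list of at most $n^C$ programs. Each program $\Pi$ determines from $f$ a vector $w_\Pi$ of norm at most $C$, and:*

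1. *For every $f$ and every $|w|\le1$, with probability 0.99 some $\Pi$ satisfies $\big||w_\Pi|^2-|w|^2\big|\le\eta$ and $|M_{y,j}(w_\Pi)-M_{y,j}(w)|\le\eta$ for all $y\in\mathcal Y$ and $j\le d$.*
2. *For every outcome of the list, a single procedure making $C$ nonadaptive queries computes sketches with error $\eta$ of all the $w_\Pi$.*

In Sections 3.1 and 3.2 we fix a normalized instance, its coupling, and a small parameter $\delta>0$. Constants in $O(\cdot)$ depend only on $d$ and $|\mathcal Y|$. Those in $O_\delta(\cdot)$ may also depend on $\delta$.

### 3.1 Cumulants of the noise

Let $Z=G-X(\omega)$ and $\Lambda_\omega(w)=\log\mathbf E[e^{\langle w,Z\rangle}\mid\omega]$. The *cumulants* are the symmetric tensors $\kappa_j^\omega=\nabla^j\Lambda_\omega(0)$. The first is zero. The second is the conditional covariance $\Sigma_\omega$, which has norm at most 1 by Fact 2.2.

For a symmetric tensor $\kappa$ of order $j$, write $\kappa(w)=\langle\kappa,w^{\otimes j}\rangle$. Let $\|\kappa\|_{(a)}$ be its operator norm as an $n^a\times n^{j-a}$ matrix. Let $\kappa[v]$ be its contraction with $v$ in one index, viewed as an $n\times n^{j-2}$ matrix.

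**Claim 3.4.** *For every $\omega$, we have $\|\kappa^\omega_j\|_{(1)}=O(1)$ for $2\le j\le d$, and $\|\kappa^\omega_j\|_{(2)}=O(1)$ for $3\le j\le d$.*

*Proof.* Condition on $\omega$ and drop it from the notation. We iterate Fact 2.2 on the Appell polynomials of $Z$, as is done in [14]. These are the tensors

$$P_i(z)=\nabla_w^i\,e^{\langle w,z\rangle-\Lambda(w)}\big|_{w=0}.$$

We have $P_0=1$, $P_1(z)=z$, $P_2(z)=zz^\top-\Sigma$, and $\mathbf EP_i(Z)=0$ for $i\ge1$. If $A$ is a symmetric tensor of order $i$ with slices $A_1,\dots,A_n$, then $\partial_a\langle A,P_i\rangle=i\langle A_a,P_{i-1}\rangle$. Fact 2.2 and induction give

$$\mathbf E\langle A,P_i(Z)\rangle^2\le(i!)^2|A|^2. \tag{2}$$

Differentiate the identity $\nabla\Lambda(w)=\mathbf E[Ze^{\langle w,Z\rangle-\Lambda(w)}]$ a total of $i$ times at zero. This gives $\kappa_{i+1}=\mathbf E[P_1\otimes P_i]$. By (2) and Cauchy–Schwarz, $\|\kappa_{i+1}\|_{(1)}\le i!$.

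Do the same with $\nabla^2\Lambda+\nabla\Lambda\otimes\nabla\Lambda=\mathbf E[Z\otimes Z\,e^{\langle w,Z\rangle-\Lambda(w)}]$. For symmetric $B$ of order 2 and symmetric $A$ of order $i\ge1$, we get

$$\langle\kappa_{i+2},B\otimes A\rangle=\mathbf E\big[\langle B,P_2\rangle\langle A,P_i\rangle\big]-\sum_{a=1}^{i-1}\binom ia\big\langle B,(\kappa_{a+1}\otimes\kappa_{i-a+1})A\big\rangle .$$

In the sum, $\kappa_{a+1}$ acts as an operator from $(\mathbb R^n)^{\otimes a}$ to $\mathbb R^n$. By (2) and the first bound, every term is $O(|A||B|)$. Since $\kappa_{i+2}$ is symmetric, it suffices to consider symmetric $A$ and $B$. □

We compare vectors through their cumulants, using the pseudometric and the seminorm

$$\Delta(w,w')=\big||w|^2-|w'|^2\big|+\sum_{j=2}^d\sqrt{\mathbf E_\omega\big(\kappa^\omega_j(w)-\kappa^\omega_j(w')\big)^2},\qquad \|v\|_*=\sum_{j=3}^d\mathbf E_\omega\|\kappa^\omega_j[v]\|.$$

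The next claim says that both are governed by polynomially many vectors. Its first part is a relative of the learnability of quantum states [1]. Its second part uses random contractions of a tensor, as in [15].

**Claim 3.5.**

1. *The unit ball can be partitioned into $n^{O_\delta(1)}$ cells of $\Delta$-diameter at most $\delta$.*
2. *There is a set $\mathcal N_0$ of $n^{O_\delta(1)}$ vectors in the unit ball such that $\|v\|_*=O(\delta)$ whenever $|v|\le1$ and $|\langle v,r\rangle|\le\delta$ for all $r\in\mathcal N_0$.*

*Proof.* Fix $2\le j\le d$ and view $\kappa_j^\omega$ as an $n\times n^{j-1}$ matrix. The set of vectors $(\sqrt{\mu(\omega)}\,\kappa_j^\omega(w))_{\omega\in\Omega}$ with $|w|\le1$ has width at most $\mathbf E\|\sum_\omega\xi_\omega\sqrt{\mu(\omega)}\,\kappa_j^\omega\|$. This is $O(\sqrt{\log n})$ by Claim 3.4 and Fact 2.3. By Fact 2.4 the set splits into $n^{O_\delta(1)}$ parts of diameter at most $\delta/d$. Split the range of $|w|^2$ into intervals of length $\delta/d$ as well. The common refinement of these partitions proves part 1.

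For part 2, fix $3\le j\le d$ and put $B_a=\kappa_j^\omega[e_a]$. Then

$$\Big\|\sum_aB_aB_a^\top\Big\|=\|\kappa_j^\omega\|_{(1)}^2,\qquad\Big\|\sum_aB_a^\top B_a\Big\|=\|\kappa_j^\omega\|_{(2)}^2 .$$

By Claim 3.4 and Fact 2.3, $\mathbf E\|\xi\|_*=O(\sqrt{\log n})$. Claim 3.4 also gives $\|v\|_*\le R|v|$ for a constant $R\ge1$. So $\|\cdot\|_*/R$ is the support function of a subset of the unit ball of width $O(\sqrt{\log n})$. Let $\mathcal N_0$ be a $\delta$-net of this subset from Fact 2.4. Every $v$ as in the statement has $\|v\|_*\le2R\delta$. □

We now remove the noise. Define $H_i$ and $a_i$ by the expansions at $t=0$

$$e^{t\langle w,g\rangle-t^2|w|^2/2}=\sum_i\frac{t^i}{i!}H_i(w,g),\qquad e^{t^2|w|^2/2-\Lambda_\omega(tw)}=\sum_i\frac{t^i}{i!}a_i(\omega,w).$$

The $H_i$ are Hermite polynomials, and $\mathbf EH_i(w,G)^2=i!|w|^{2i}$. At $g=G$, the product of the two left-hand sides has conditional mean $e^{t\langle w,X(\omega)\rangle}$ given $\omega$. Comparing coefficients,

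$$\langle w,X(\omega)\rangle^j=\sum_{i=0}^j\binom ji\,a_{j-i}(\omega,w)\,\mathbf E[H_i(w,G)\mid\omega]. \tag{3}$$

Each $a_i(\omega,w)$ is a fixed polynomial in $|w|^2,\kappa_2^\omega(w),\dots,\kappa_i^\omega(w)$. For $|w|\le3$ and $i\le d$ these arguments are $O(1)$, so $|a_i|\le a_{\max}$ for a constant $a_{\max}$. Choose a representative $w_c$ of each cell $c$. For $y\in\mathcal Y$ and $0\le i\le d$ define

$$\phi_{c,y,i}(\omega)=\mathbb 1(f(\omega)=y)\,a_i(\omega,w_c)/a_{\max}.$$

One query at $\omega$ reveals the values at $\omega$ of all these functions.

For $\phi\colon\Omega\to[-1,1]$ and $\zeta\in\mathbb R^n$, put

$$\bar\phi(g)=\mathbf E[\phi(\omega)\mid G=g],\qquad b(\phi,\zeta)=\mathbf E_\xi\Big[\bar\phi\Big(\frac{\zeta+\xi}{\sqrt2}\Big)\xi\Big].$$

By Claim 2.7, $|b(\phi,\zeta)|\le1$. By Gaussian integration by parts, $b(\phi,\zeta)$ is the gradient in $\zeta$ of $\mathbf E_\xi\bar\phi((\zeta+\xi)/\sqrt2)$. Finally let

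$$Q_c(v)=\sum_{y,i}\mathbf E_\zeta\langle b(\phi_{c,y,i},\zeta),v\rangle^2 .$$

**Claim 3.6.** *For every cell $c$, all $|w|,|w'|\le3$, $y\in\mathcal Y$, and $j\le d$,*

$$|M_{y,j}(w)-M_{y,j}(w')|=O\Big(\Delta(w,w_c)+\Delta(w',w_c)+\sqrt{Q_c(w-w')}\Big).$$

*Proof.* Multiply (3) by $\mathbb 1(f(\omega)=y)$ and take expectations. Polynomials are Lipschitz on bounded sets, so $a_{j-i}(\cdot,w)$ is within $O(\Delta(w,w_c))$ of $a_{j-i}(\cdot,w_c)$ in $L^2(\mu)$. By Cauchy–Schwarz,

$$M_{y,j}(w)=a_{\max}\sum_{i=0}^j\binom ji\mathbf E[\phi_{c,y,j-i}(\omega)H_i(w,G)]+O(\Delta(w,w_c)).$$

The same holds for $w'$. It remains to compare the polynomial $p_i(w)=\mathbf E[\phi(\omega)H_i(w,G)]$ at $w$ and $w'$, for a fixed $\phi$. Its generating function is

$$\sum_i\frac{t^i}{i!}p_i(w)=\mathbf E\,\bar\phi(G+tw)=\mathbf E\,\bar\phi\Big(\frac{(\zeta+\sqrt2\,tw)+\xi}{\sqrt2}\Big).$$

The derivative of this in $w$ along $v$ is

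$$\sqrt2\,t\,\mathbf E\langle b(\phi,\zeta+\sqrt2\,tw),v\rangle=\sqrt2\,t\,\mathbf E\big[\langle b(\phi,\zeta),v\rangle\,e^{\sqrt2t\langle w,\zeta\rangle-t^2|w|^2}\big].$$

So $p_0$ is constant, and for $i\ge1$,

$$\partial_vp_i(w)=i\,2^{i/2}\,\mathbf E[\langle b(\phi,\zeta),v\rangle H_{i-1}(w,\zeta)].$$

Take $v=w-w'$, apply Cauchy–Schwarz, and integrate along the segment from $w'$ to $w$. □

### 3.2 Proof of Proposition 3.3

Call $v$ *flat* if $|v|\le1$ and $|\langle v,r\rangle|\le\delta$ for all $r\in\mathcal N_0$. In each cell, greedily choose a sequence of flat vectors whose pairwise inner products are at most $\delta$ in absolute value. Repetitions are allowed. Stop when the sequence has length $L=\lceil1/\delta\rceil$ or cannot be extended.

Let $\mathcal N$ consist of $\mathcal N_0$ and all the chosen vectors. It has size $n^{O_\delta(1)}$ and does not depend on $f$.

**Algorithm 1** The list of programs

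> **Parameters:** $T=\lceil\delta^{-2}\rceil$, and an integer $m$ with $T(1-\delta)^m\le0.01$.
>
> **Setup:** For $t\le T$ and $s\le m$, independently sample $\omega_{t,s}\sim\mu$ and a standard Gaussian $\zeta_{t,s}$.
>
> **Programs:** A program starts from $u_0=0$ and takes at most $T$ steps. Step $t$ sets $u_t=u_{t-1}\pm\delta r$, where $r$ is one of
> - a vector in $\mathcal N$, or $u_{t-1}/2$;
> - $\Sigma_{\omega_{t,s}}u_{t-1}/2$, for some $s$;
> - $b(\phi_{c,y,i},\zeta_{t,s})$, for some $c,y,i,s$.
>
> It then adds one vector from $\mathcal N$. The result is $w_\Pi$.

A program is a sequence of choices of signs and indices, so there are $n^{O_\delta(1)}$ programs. By induction $|u_t|\le(1+\delta)^t$, so $|w_\Pi|=O_\delta(1)$.

Fix $f$ and $|w|\le1$. Call a splitting $w=u+v$ with $|v|\le1$ *settled* if

- (a) $|\langle v,r\rangle|\le\delta$ for all $r\in\mathcal N\cup\{u/2\}$;
- (b) $\Pr_\omega[\,|\langle v,\Sigma_\omega u/2\rangle|>\delta\,]\le\delta$;
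- (c) $\Pr_\zeta[\,|\langle v,b(\phi_{c,y,i},\zeta)\rangle|>\delta\,]\le\delta$ for all $c,y,i$.

Since $|u|\le2$, every vector tested against $v$ here has norm at most 1. The first of the next two claims is an energy argument in the style of Frieze and Kannan [10]. The second is the main step.

**Claim 3.7.** *With probability 0.99, the steps of some program reach a vector $u$ for which $w=u+(w-u)$ is settled.*

*Proof.* Build the program greedily, so that $u_{t-1}$ depends only on the samples of rounds before $t$. Suppose $v=w-u_{t-1}$ has norm at most 1 and the splitting is not settled. If (a) fails, step $t$ has an available direction $r$ with $|r|\le1$ and $|\langle v,r\rangle|>\delta$. If (b) or (c) fails, the samples of round $t$ provide such a direction except with probability $(1-\delta)^m$.

With the correct sign, $|v\mp\delta r|^2<|v|^2-\delta^2$. This cannot happen $T$ times. A union bound over the rounds completes the proof. □

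**Claim 3.8.** *If $w=u+v$ is settled, there is $v'\in\mathcal N$ such that $w'=u+v'$ satisfies $\big||w'|^2-|w|^2\big|=O(\sqrt\delta)$ and $|M_{y,j}(w')-M_{y,j}(w)|=O(\sqrt\delta)$ for all $y$ and all $j\le d$.*

*Proof.* By (a), the vector $v$ is flat and could be appended to the sequence chosen in its own cell. That sequence must therefore have full length $L$. Its Gram matrix has norm at most $1+L\delta$. So a uniformly random member $v'$ of the sequence satisfies

$$\mathbf E\langle v',z\rangle^2\le(1/L+\delta)|z|^2\le2\delta|z|^2\qquad\text{for every }z\in\mathbb R^n. \tag{4}$$

Let $c$ be the cell of $w$. Consider the positive semidefinite quadratic form

$$Q(z)=\langle u,z\rangle^2+\mathbf E_\omega\langle\Sigma_\omega u,z\rangle^2+Q_c(z).$$

By (4), some member $v'$ has $Q(v')=O(\delta)$. Fix it. Conditions (a), (b), (c) give $Q(v)=O(\delta)$. Since $w-w'=v-v'$, we obtain $Q(w-w')=O(\delta)$. Also $|w'|\le3$.

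We next bound $\Delta(w,w')$. We have

$$|w|^2-|w'|^2=2\langle u,v-v'\rangle+|v|^2-|v'|^2,$$
$$\kappa_2^\omega(w)-\kappa_2^\omega(w')=2\langle\Sigma_\omega u,v-v'\rangle+\kappa_2^\omega(v)-\kappa_2^\omega(v').$$

Both are $O(\sqrt\delta)$ in $L^2(\mu)$, because $Q(v-v')=O(\delta)$ and $v,v'$ lie in the same cell.

For $3\le j\le d$, integrating along the segment gives

$$|\kappa_j^\omega(w)-\kappa_j^\omega(w')|\le j\,3^{j-1}\|\kappa_j^\omega[v-v']\|.$$

The right-hand side is $O(1)$ for every $\omega$. Its mean is $O(\delta)$ by Claim 3.5, since $v$ and $v'$ are both flat. Its $L^2(\mu)$ norm is therefore $O(\sqrt\delta)$.

Thus $\Delta(w,w')=O(\sqrt\delta)$. As $\Delta(w,w_c)\le\delta$, Claim 3.6 gives the bound on the moments. □

*Proof of Proposition 3.3.* For $\delta$ sufficiently small, part 1 follows from Claims 3.7 and 3.8.

For part 2 let $\eta'=\min(\eta,1)/(1+\delta)^T$. We define a procedure $S_t$ that sketches $u_t$ simultaneously for all choices of the first $t$ steps. The procedure $S_0$ returns zero. On input $\xi$, the procedure $S_t$ does three things.

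- It calls $S_{t-1}$ on $\xi$. This sketches all the $u_{t-1}$.
- For each $s\le m$ it calls $S_{t-1}$ twice as in Claim 2.7(2). This sketches all the $\Sigma_{\omega_{t,s}}u_{t-1}$.
- For each $s\le m$ it runs Claim 2.7(1) with error $\eta'$. A call at $g$ samples $\omega$ given $G=(\zeta_{t,s}+g)/\sqrt2$ and queries $f(\omega)$. This one label serves every $\phi_{c,y,i}$, so the run sketches all the $b(\phi_{c,y,i},\zeta_{t,s})$.

Vectors in $\mathcal N$ need no queries. Linear combinations now give sketches of all the $u_t$. By induction their errors are at most $(1+\delta)^t\eta'\le\eta$. The number of queries satisfies $q_t\le(2m+1)q_{t-1}+O(m/\eta'^3)$, which does not involve $n$. No query depends on a label. Running $S_0,\dots,S_T$ covers programs of every length. □

### 3.3 Proof of Theorem 3.1

*Proof of Theorem 3.1.* It suffices to achieve error $O(\epsilon)$ for $\epsilon<1$. By Claim 2.5 and rescaling, we may assume that we are given an instance with $c_0$-subgaussian features, that $\ell(\cdot,y)$ is 1-Lipschitz, and that $|\ell(0,y)|\le1$.

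*From losses to moments.* The functions $p(z)e^{-|z|^2}$, with $p$ a polynomial, are dense in $C_0(\mathbb R^k)$. Indeed, if a finite signed measure $\nu$ annihilates them, then the Fourier transform of $e^{-|z|^2}\nu$ is entire and vanishes to all orders at zero. So there are polynomials $p_y$ with

$$|\ell(z,y)-p_y(z)|\le\epsilon e^{|z|^2}\qquad\text{for all }z\in\mathbb R^k .$$

For $|W|\le2$ we have $\mathbf Ee^{|WX|^2}\le2$, by Jensen's inequality over the rows and $c_0\le1/2$. Hence $\mathrm{risk}(W)$ is within $2\epsilon$ of $\mathbf E\,p_{f(\omega)}(WX(\omega))$.

Let $d\ge3$ bound the degrees of the $p_y$. By polarization, each $p_y$ is a linear combination of powers $\langle\theta,z\rangle^j$ with $j\le d$ and $\theta$ in a finite set $\Theta$ of unit vectors. Enlarge $\Theta$ so that it is symmetric and contains $e_1,\dots,e_k$. All these choices depend only on $\ell$ and $\epsilon$.

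*From $k$ features to one.* Form a new instance on $\Omega\times\Theta$, with $\theta$ uniform, feature $\theta X(\omega)^\top\in\mathbb R^{k\times n}$, and label $(f(\omega),\theta)$. The inner product of $W$ with this feature is $\langle\theta,WX(\omega)\rangle$. The instance is normalized, because $\Theta$ is symmetric and $|W^\top\theta|\le|W|$. Moreover $\mathbf E\,p_{f(\omega)}(WX(\omega))$ is a fixed linear combination of its labeled moments.

Apply Proposition 3.3 to the new instance and an optimal $W$, with $\eta$ sufficiently small. With probability 0.99, some program satisfies

$$|W_\Pi|\le1+\epsilon\qquad\text{and}\qquad\mathrm{risk}(W_\Pi)\le\mathrm{OPT}+5\epsilon. \tag{5}$$

*Evaluating the programs.* A *trial* returns two numbers for each $\Pi$. The first is $\sqrt{\pi/2}$ times the absolute value of the sketch at a fresh Gaussian point. Its mean is within $2\eta$ of $|W_\Pi|$.

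For the second, draw $\omega\sim\mu$ and apply Claim 2.7(3) at the points $(\omega,e_1),\dots,(\omega,e_k)$. This gives an estimate $\hat z$ of $W_\Pi X(\omega)$ with mean-square error at most $|\Theta|(\eta+|W_\Pi|/\sqrt s)^2$. Return $\ell(\hat z,f(\omega))$.

For small $\eta$ and a large constant $s$, the two means are within $\epsilon/2$ of $|W_\Pi|$ and $\mathrm{risk}(W_\Pi)$. The variances are bounded independently of $n$. A trial makes a constant number of queries, which are shared by all programs.

Average a constant number of trials, and take the median of $O(\log n)$ such averages. By the Chebyshev, Chernoff, and union bounds, with probability 0.99 this estimates the norms and risks of all $n^{O(1)}$ programs within $\epsilon$.

Output the least estimated risk among the programs whose estimated norm is at most $1+2\epsilon$. By (5), the output is at most $\mathrm{OPT}+6\epsilon$. Every admitted program has norm at most $1+3\epsilon$, and the risk is 1-Lipschitz in $W$. So the output is at least $\mathrm{OPT}-4\epsilon$. □

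*Proof of Corollary 3.2.* We have $\Pr[|WX|>R]\le R^{-2}$. By the Arzelà–Ascoli theorem, a finite subfamily of $\Psi$ approximates every member uniformly on the ball of radius $R$, to any desired accuracy. Apply Theorem 3.1 to each member of the subfamily, amplify by medians, and take the minimum. This proves part 1.

For part 2, apply the same argument to the losses $(1-y\psi_t(z))/2$, $t\in\mathbb R$. Here $\psi_t(z)$ is the average of $\operatorname{sign}(z-t')$ over $t'\in[t-\tau,t+\tau]$. Every resulting risk is an average of errors of halfspaces or constant classifiers, so it is at least the best error. For unit $w$, the risk is within $\epsilon$ of the error of $\operatorname{sign}(\langle w,x\rangle-t)$. □

### 3.4 Lower bound

**Theorem 3.9.** *Let $\ell(z,y)=-y\psi(z)$ for $y\in\{\pm1\}$, where $\psi\colon\mathbb R\to\mathbb R$ is Lipschitz and not affine. There is $\epsilon>0$ such that for all large $n$, under some known 1-subgaussian distribution on $\mathbb R^n$, estimating $\mathrm{OPT}$ within $\epsilon$ with probability $2/3$ requires $\Omega(\log n)$ queries, even adaptive ones.*

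*The same holds for the error of the best halfspace, under a mixture of centered Gaussians with covariances between $I/16$ and $I/8$.*

*Proof.* We need centered laws $\nu_+,\nu_-$ on $\mathbb R$, with moment generating functions at most $e^{\lambda^2/16}$, for which

$$\gamma=\tfrac12\Big(\int\psi\,d\nu_+-\int\psi\,d\nu_-\Big)>0.$$

Since $\psi$ is not affine, some centered two-point law $\nu$ has $\int\psi\,d\nu\ne\psi(0)$. Take the point mass at zero and its mixture with a sufficiently small amount of $\nu$, in the appropriate order. For halfspaces take $\nu_+=N(0,1/8)$, $\nu_-=N(0,1/16)$, and $\psi(z)=\operatorname{sign}(z-1)$.

Let $N=n^2$ and $q=\lfloor\frac14\log_2n\rfloor$. By Hoeffding's inequality and a union bound, there is an $N\times n$ sign matrix $S$ with two properties:

- Every column has average at most $n^{-1/3}$ in absolute value.
- The entrywise product of any nonempty set of at most $q$ rows has average at most $n^{-1/3}$ in absolute value.

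To sample $X$, pick a uniform row index $A$, then draw the coordinates $X_i\sim\nu_{S_{Ai}}$ independently. For unit $w$ and a scalar standard Gaussian $g$,

$$\mathbf Ee^{\langle w,X\rangle^2}=\mathbf Ee^{\sqrt2g\langle w,X\rangle}\le\mathbf Ee^{g^2/8}\le2,$$

so $X$ is 1-subgaussian.

Distinct rows differ in at least $n/4$ places. The maximum likelihood estimate $\hat A(X)$ of $A$ therefore errs with probability at most $N\alpha^{n/4}=o(1)$, where $\alpha<1$ is the Hellinger affinity of $\nu_+$ and $\nu_-$. For $r\in\{\pm1\}^N$ put $f_r(x)=r_{\hat A(x)}$. A query to $f_r$ reveals one entry of $r$. By Cauchy–Schwarz, replacing $\hat A$ by $A$ changes all risks by $o(1)$, uniformly in $w$.

If $r$ is the $i$-th column of $S$, then $w=e_i$ has risk $-\gamma+o(1)$. Now let $r$ be uniform, and let $X^a$ be independent draws of $X$ given $A=a$. By Jensen's inequality and the contraction principle [13],

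$$\mathbf E|\mathrm{OPT}|\le\mathbf E\sup_{|w|\le1}\Big|\frac1N\sum_ar_a\psi(\langle w,X^a\rangle)\Big|+o(1)=O(\sqrt{n/N})+o(1)=o(1).$$

The supremum over all halfspaces obeys the same bound, because their VC dimension is $n+1$. In both cases, an estimator with $\epsilon=\gamma/6$ distinguishes a random column from a uniform string with advantage $1/3-o(1)$.

A decision tree of depth $q$ has at most $2^q$ leaves. Expanding the indicator of a leaf into parities shows that its probabilities in the two cases differ by at most $n^{-1/3}$. The advantage is thus at most $n^{-1/12}$, so more than $q$ queries are needed. □

## 4 Estimation under convex losses

For convex losses, such as the hinge, logistic, and absolute losses, gradient descent reaches the optimum. No list of polynomial size is then needed.

### 4.1 The algorithm

**Theorem 4.1.** *Let $k=1$ and $0<\epsilon\le1/2$. Suppose that $\ell(\cdot,y)$ is convex and 1-Lipschitz, with $|\ell(0,y)|\le1$, for every $y$. Under every distribution with $X$ 1-subgaussian, $\mathrm{OPT}$ can be estimated within $\epsilon$ with probability $2/3$ by $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ nonadaptive label queries in a pool of size $(1/\epsilon)^{O(n)}$.*

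*Proof.* It suffices to achieve error $O(\epsilon)$. Apply Claim 2.5 and rescale. Multiply the feature by a random sign $\theta$, append $\theta$ to the label, and use the loss $\ell(\theta z,y)$. We now have a normalized instance with a convex 1-Lipschitz loss.

*Approximate gradients.* An *evaluator* for $w$ is a randomized procedure $\hat z$ with $\mathbf E|\hat z(\omega)-\langle w,X(\omega)\rangle|\le\epsilon$. Given one, put

$$g=\mathbf E\big[\ell'(\hat z(\omega),f(\omega))\,X(\omega)\big],$$

where $\ell'\in[-1,1]$ is the right derivative in the first argument. Let $w^*$ be optimal. Convexity at $\hat z$ and the Lipschitz bound give

$$\mathrm{risk}(w^*)\ge\mathrm{risk}(w)+\langle g,w^*-w\rangle-2\epsilon. \tag{6}$$

By Lemma 2.6, $g=\mathbf E[h(G)G]$ for $h(G)=\mathbf E[\ell'(\hat z(\omega),f(\omega))\mid G]$. By Claim 2.7(1), $|g|\le1$, and $g$ has a sketch with error $\eta$ that uses $O(\eta^{-3})$ queries and evaluator calls. The vector $g$ is defined through the evaluator itself, so evaluation errors will not accumulate.

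*The candidates.* Let $\gamma=\epsilon/4$ and $T=\lceil4/\epsilon^2\rceil$. Starting from $w_0=0$, consider all sequences of at most $T$ moves. Each move is either $w_{t+1}=w_t-\gamma g_t$ or $w_{t+1}=(1-\gamma)w_t$, where $g_t$ is the approximate gradient at $w_t$.

Each $w_t$ is a combination of the earlier gradients with coefficients in $[-\gamma,0]$, so $|w_t|\le\gamma T$. Sketch these gradients with error $\epsilon/(2\gamma T)$ and apply Claim 2.7(3). This defines an evaluator for $w_t$ that makes $\mathrm{poly}(1/\epsilon)$ queries and calls to earlier evaluators. In total it makes $(1/\epsilon)^{O(T)}$ nonadaptive queries.

*Some candidate is good.* Suppose $|w_t-w^*|\le1$, so that $|w_t|\le2$. If $|w_t|>1+\epsilon$, then $\langle w_t,w_t-w^*\rangle>\epsilon$. If $\mathrm{risk}(w_t)>\mathrm{OPT}+3\epsilon$, then $\langle g_t,w_t-w^*\rangle>\epsilon$ by (6). In either case one of the two moves decreases $|w_t-w^*|^2$ by more than $2\gamma\epsilon-4\gamma^2=\epsilon^2/4$. This cannot happen $T$ times. So some candidate has norm at most $1+\epsilon$ and risk at most $\mathrm{OPT}+3\epsilon$.

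There are fewer than $2^{T+1}$ candidates. Estimate their norms and risks within $O(\epsilon)$ and select one as in Section 3.3. □

### 4.2 Lower bound

Under the squared loss on the cube, nonadaptive estimation costs only $\mathrm{poly}(1/\epsilon)$ queries [4]. This is impossible in the generality of Theorems 3.1 and 4.1.

**Theorem 4.2.** *There is a convex 1-Lipschitz loss with four labels for which the following holds. For every sufficiently small $\epsilon$ there is a known 1-subgaussian distribution under which every nonadaptive algorithm that estimates $\mathrm{OPT}$ within $\epsilon$ with probability $2/3$ makes $2^{\Omega(\epsilon^{-2/3})}$ queries.*

*Proof.* The labels are $+,-,\mathsf{on},\mathsf{off}$, and their losses are $-z,z,|z|,0$.

Let $T$ be even and $D=2^{T/2}$. Let $R_1,\dots,R_T$ be the Pauli matrices $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, acting on each of the factors of $\mathbb R^D=(\mathbb R^2)^{\otimes T/2}$. For $\alpha\in\{0,1\}^T$ put $O_\alpha=R_T^{\alpha_T}\cdots R_1^{\alpha_1}$. The matrices $O_\alpha/\sqrt D$ form an orthonormal basis of $\mathbb R^{D\times D}$. Hence

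$$\mathbf E_\alpha\langle p,O_\alpha p'\rangle^2=1/D\qquad\text{for all unit vectors }p,p'. \tag{7}$$

The feature space has blocks $0,\dots,T$, each a copy of $\mathbb R^D$. Draw $g\sim N(0,I_D/16)$ and pick one of the following $2T+2$ components uniformly.

- The *source* puts $g$ in block $0$.
- The *sink* puts $g$ in block $T$.
- For $1\le t\le T$ and $\beta\in\{0,1\}$, the *link* $(t,\beta)$ puts $-g$ in block $t-1$ and $R_t^\beta g$ in block $t$.

All other blocks are zero. Each component has covariance at most $I/8$, so the mixture is 1-subgaussian.

Fix a sign $\sigma$. Choose $\alpha$ uniformly and let $b\in\mathbb R^D$ be standard Gaussian. Label link $(t,\beta)$ by $\mathsf{on}$ if $\beta=\alpha_t$ and by $\mathsf{off}$ otherwise. Label the source by $\operatorname{sign}\langle b,g\rangle$ and the sink by $\operatorname{sign}\langle\sigma O_\alpha b,g\rangle$. The points that do not lie in the support of exactly one component form a null set, and are labeled $\mathsf{off}$.

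With $\hat b=b/|b|$ and an absolute constant $c>0$,

$$\mathrm{risk}(w)=\frac c{T+1}\Big(\sum_{t=1}^T|w_t-R_t^{\alpha_t}w_{t-1}|-\langle\hat b,w_0\rangle-\sigma\langle O_\alpha\hat b,w_T\rangle\Big).$$

The sum is at least $|w_T-O_\alpha w_0|$, so $\mathrm{OPT}=0$ when $\sigma=-1$. When $\sigma=1$, the choice $w_t=R_t^{\alpha_t}\cdots R_1^{\alpha_1}\hat b/\sqrt{T+1}$ gives $\mathrm{OPT}\le-2c(T+1)^{-3/2}$. For a suitable $T=\Theta(\epsilon^{-2/3})$, an estimate within $\epsilon$ thus reveals $\sigma$.

Fix a set of $q$ queries. Let $U$ and $V$ have orthonormal rows spanning the source queries and the sink queries, respectively. The answers are determined by $\alpha$ and $(Ub,\sigma VO_\alpha b)$. Given $\alpha$, this pair is Gaussian, with identity diagonal blocks and cross-covariance $\sigma VO_\alpha U^\top$. By [8], its total variation distance from a standard Gaussian is $O(|VO_\alpha U^\top|)$. By (7), $\mathbf E_\alpha|VO_\alpha U^\top|^2\le q^2/D$. The advantage in guessing $\sigma$ is therefore $O(q/\sqrt D)$, which forces $q=\Omega(2^{T/4})$. □
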